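\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,cite}

\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand\bbr{\mathbb{R}}
\newcommand\bbi{\mathbb{I}}
\newcommand\calH{\mathcal{H}}
\newcommand\calK{\mathcal{K}}
\newcommand\calT{\mathcal{T}}
\newcommand\rmx{\mathrm{x}}
\newcommand\rmu{\mathrm{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Sharp bounds in the quantitative Fundamental Lemma\\ and a threshold for the order of excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantitative version of Willems' Fundamental Lemma bounds the Gram matrix of the input-state data of a controllable linear system from below, given a matrix lower bound on the excitation of the input.
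In this paper, we study which bounds follow from such a hypothesis when the initial state and the input amplitude are unrestricted.
Let $L$ be the window length and $\nu$ the degree of the minimal polynomial of the system.
For excitation of order $L+\nu$ and at least two inputs, we find the greatest valid matrix bound in closed form, for each admissible data length.
For any number of inputs and any order of at least $L+\nu$, we characterize all bounds which hold for every data length.
Finally, we consider systems with $n$ states and spectral radius at most $\rho<1$.
For large $n$, the fraction of the infinite-horizon controllability Gramian that is guaranteed over this class changes from exponentially small to exponentially close to one around the excitation order $L+n(1+\rho)/(1-\rho)$.
\end{abstract}

\section{Introduction}
According to the Fundamental Lemma of Willems et al.~\cite{willems}, the length-$L$ windows of a single trajectory span all length-$L$ trajectories of a controllable linear time-invariant (LTI) system with $n$ states, provided that the input is persistently exciting (PE) of order $L+n$.
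Much of direct data-driven control rests on this fact, see the survey~\cite{survey}.
Its qualitative side is well understood.
The number $n$ can be replaced by the degree $\nu$ of the minimal polynomial~\cite{yu}, failures under weaker excitation have been traced to special initial states in the single-input case~\cite{markovsky,yang}, and order $L+n$ is necessary if one input is to work for all controllable systems~\cite{universal}.

With noisy data, one also needs to know how far the data matrix is from losing rank.
Coulson et al.~\cite{coulson} bound its smallest singular value.
Berberich et al.~\cite{berberich}, building on Green and Moore~\cite{green}, obtain a directional statement: if the Gram matrix of the input windows of length $L+n$ dominates $K\succ0$, then the Gram matrix $G$ of the input-state data satisfies
\begin{align}\label{eq:old}
G\succeq\frac{1}{n+1}ZKZ^\top,
\end{align}
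where $Z$ is built from a normalized polynomial that annihilates the state matrix.
For $L=1$, the recent estimates in~\cite[Lemma~20]{shakouri} and~\cite[Lemma~2]{wang} include process noise and have the squared $1$-norm of this polynomial in place of $n+1$.
All of these results are sufficient conditions.
To our knowledge, the best bound implied by their hypothesis has not been determined.
Moreover, they do not improve when the input has the same PE level at a higher order, and they can be exponentially smaller than the controllability Gramian, which governs the data for random inputs~\cite{tsiamis}.

In this paper, we address both issues for controllable systems, with no restriction on the initial state or the input amplitude.
1)~For order $L+\nu$, we replace the constant in~\eqref{eq:old} by the squared norm of a Toeplitz matrix.
If there are at least two inputs, the resulting bound dominates \emph{every} valid matrix bound, for each system, each $K$, and each admissible data length.
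In the same setting, we obtain the exact margin against process noise of bounded energy.
2)~For any number of inputs and any order of at least $L+\nu$, we give a necessary and sufficient condition for a bound to hold at all data lengths.
3)~For spectral radius at most $\rho<1$, $K=\alpha I$, and large $n$, we show that $L+n(1+\rho)/(1-\rho)$ is a sharp threshold for the order.
Above it, $G$ dominates almost all of $\alpha$ times the infinite-horizon Gramian, which can exceed~\eqref{eq:old} by a factor exponential in $n$.
Below it, only an exponentially small fraction is guaranteed over this class of systems.

We first construct PE inputs which generate poor data (Section~\ref{sec:pe}).
This construction leads to the sharp bounds in Section~\ref{sec:main}.
Section~\ref{sec:threshold} contains the threshold result, whose converse part is proven in the appendix.

\subsubsection*{Notation}
The integers in $[a,b]$ form the set $\bbi_{[a,b]}$.
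The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_j(\cdot)$ is the $j$-th largest singular value.
For a sequence $\{u_k\}_{k=0}^{N-1}$, the vector $u_{[a,b]}$ stacks $u_a,\dots,u_b$, and $H_q(u)$ is the Hankel matrix with columns $u_{[k,k+q-1]}$, $k\in\bbi_{[0,N-q]}$.
Scalar polynomials are identified with their coefficient vectors in ascending order.
For a polynomial matrix $F(z)=\sum_jF_jz^j$, we set $(F\star u)_k=\sum_jF_ju_{k+j}$ and, if $\deg F<q$, $[F]=\begin{bmatrix}F_0&\dots&F_{q-1}\end{bmatrix}$.
Thus, the columns of $[F]H_q(u)$ are $(F\star u)_k$.
For functions on the unit circle, $\|\cdot\|_2$ is the root mean square and $\|\cdot\|_\infty$ is the maximum modulus.
Finally, $\|a\|_1$ is the sum of the absolute coefficients of a polynomial $a$.

\section{Persistence of excitation in the worst case}\label{sec:pe}
Section~\ref{subsec:setting} states the problem and recalls the filtering identity behind~\eqref{eq:old}.
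In Section~\ref{subsec:directions}, we show that, for a dense set of directions, this identity is the only constraint on the data.
In Section~\ref{subsec:hide}, we make an input PE without changing the data in such a direction.

\subsection{Guaranteed PE bounds}\label{subsec:setting}
Throughout the paper,
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k
\end{align}
is a controllable system with $x_k\in\bbr^n$ and $u_k\in\bbr^m$, and $n,m,L\geq1$.
An input $\{u_k\}_{k=0}^{N-1}$ and an initial state $x_0$ generate the matrices
\begin{align*}
\calH=\begin{bmatrix}H_1(x_{[0,N-L]})\\H_L(u)\end{bmatrix},\qquad G=\calH\calH^\top.
\end{align*}
If $G\succ0$, then the trajectory parametrization of the Fundamental Lemma holds for every output of~\eqref{eq:sys}, see~\cite[Proposition~III.1]{berberich}.

\begin{definition}[\cite{berberich}]
Let $K\succ0$. The input $u$ is \emph{$K$-PE of order $q$} if $H_q(u)H_q(u)^\top\succeq K$.
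\end{definition}

\begin{definition}
Fix the system, $L$, $q$, and $K$.
A symmetric matrix $Y$ is \emph{guaranteed at length $N$} if $G\succeq Y$ for every $x_0$ and every input of length $N$ which is $K$-PE of order $q$.
\end{definition}

Let $d$ be the minimal polynomial of $A$, scaled such that $\|d\|_2=1$, and let $\nu=\deg d$.
In Sections~\ref{sec:pe} and~\ref{sec:main}, we assume
\begin{align*}
q=L+s,\qquad s\geq\nu,\qquad J\coloneqq N-q+1\geq mq.
\end{align*}
The last condition is necessary for a PE input to exist, since $H_q(u)$ has $J$ columns.

An \emph{annihilator} is a real polynomial $a$ with $\deg a\leq s$ and $a(A)=0$.
We denote by $T_a\in\bbr^{J\times(J+s)}$ the banded Toeplitz matrix with $(T_ay)_k=(a\star y)_k$, $k\in\bbi_{[0,J-1]}$, and we define
\begin{align*}
\Phi(z)=\begin{bmatrix}(zI-A)^{-1}B\\I_m\\\vdots\\z^{L-1}I_m\end{bmatrix}.
\end{align*}
The next identity is the one used in~\cite{green,berberich}, written for an arbitrary annihilator.

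\begin{lemma}\label{lem:filter}
For any annihilator $a$, the matrix $a\Phi$ is polynomial of degree less than $q$, and $Z_a\coloneqq[a\Phi]$ satisfies
\begin{align}\label{eq:filter}
\calH T_a^\top=Z_aH_q(u).
\end{align}
\end{lemma}
\begin{proof}
From $z^jI-A^j=\big(\sum_{i<j}z^iA^{j-1-i}\big)(zI-A)$ and $a(A)=0$, we get
\begin{align}\label{eq:resolvent}
a(z)(zI-A)^{-1}=\sum_ja_j\sum_{i<j}z^iA^{j-1-i}.
\end{align}
Summing $x_{k+j}=A^jx_k+\sum_{i<j}A^{j-1-i}Bu_{k+i}$ with weights $a_j$ and comparing with~\eqref{eq:resolvent} gives the first $n$ rows of~\eqref{eq:filter}.
The other rows hold by definition.
\end{proof}

For a finite family $\mathbf a=(a_i)$ of annihilators, let $\|\mathbf a\|_\infty^2=\max_{|z|=1}\sum_i|a_i(z)|^2$.
The energy gain of a filter equals its peak frequency response, that is,
\begin{align}\label{eq:gain}
\sup_{\|y\|\leq1}\sum_i\|a_i\star y\|^2=\|\mathbf a\|_\infty^2,
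\end{align}
where $y$ ranges over finitely supported real sequences on $\mathbb Z$.
Extending vectors by zero, we conclude that $\sum_iT_{a_i}^\top T_{a_i}\preceq\|\mathbf a\|_\infty^2I$.

\subsection{Which data can occur in a given direction?}\label{subsec:directions}
With a direction $\xi\in\bbr^{n+mL}$, we associate the $1\times m$ polynomial row
\begin{align}\label{eq:p}
p(z)=d(z)\xi^\top\Phi(z)=\xi_\rmx^\top\Theta(z)B+d(z)\xi_\rmu(z).
\end{align}
Here, $\Theta(z)=d(z)(zI-A)^{-1}$ has degree less than $\nu$, the vector $\xi_\rmx$ contains the first $n$ entries of $\xi$, and the remaining entries are the coefficients of the row $\xi_\rmu(z)$ of degree less than $L$.

\begin{definition}
The direction $\xi$ is \emph{regular} if $\deg p=L+\nu-1$, if $p(\lambda)\neq0$ for all eigenvalues $\lambda$ of $A$, and, in case $m\geq2$, if $p(\lambda)\neq0$ for all $\lambda\in\mathbb C$.
\end{definition}

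\begin{lemma}\label{lem:regular}
The regular directions are dense in $\bbr^{n+mL}$.
If $\xi$ is regular, then the rows $\xi_\rmx^\top A^k$, $k\in\bbi_{[0,\nu-1]}$, are linearly independent.
If, in addition, $u$ and $y\in\bbr^{N-L+1}$ satisfy
\begin{align}\label{eq:recursion}
(d\star y)_k=(p\star u)_k,\qquad k\in\bbi_{[0,N-L-\nu]},
\end{align}
then $\calH^\top\xi=y$ for some initial state $x_0$.
\end{lemma}
\begin{proof}
For an eigenvalue $\lambda$, let $d_\lambda(z)=d(z)/(z-\lambda)$.
By~\eqref{eq:resolvent}, $\Theta(\lambda)=d_\lambda(A)$, and hence $p(\lambda)=\xi_\rmx^\top d_\lambda(A)B$.
The matrix $d_\lambda(A)$ is nonzero by minimality of $d$ and it commutes with $A$.
Controllability therefore gives $d_\lambda(A)B\neq0$.
Thus, $p$ is nonzero at all eigenvalues whenever $\xi_\rmx$ avoids finitely many proper subspaces.

Fix such a $\xi_\rmx$.
After an arbitrarily small change of $\xi_\rmu$, the first entry $p_1$ of $p$ has degree $L+\nu-1$.
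If $m\geq2$, an arbitrarily small change of the constant term in the second entry of $\xi_\rmu$ then makes $p_2$ nonzero at the finitely many roots of $p_1$ which are not roots of $d$.
This proves density.

Now let $\xi$ be regular.
The polynomials $c$ with $\xi_\rmx^\top c(A)=0$ form an ideal containing $d$.
A generator of degree less than $\nu$ would divide some $d_\lambda$, contradicting $p(\lambda)\neq0$.
This proves linear independence, so that $x_0$ can be chosen to make the first $\nu$ entries of $\calH^\top\xi$ and $y$ equal.
By Lemma~\ref{lem:filter} with $s=\nu$, the sequence $\calH^\top\xi$ also solves the recursion~\eqref{eq:recursion}.
Hence, all entries are equal.
\end{proof}

\subsection{Hiding excitation from one direction}\label{subsec:hide}
Fix a regular $\xi$, and let $P$ be the matrix with rows $[z^jp]$, $j\in\bbi_{[0,s-\nu]}$.
Adding a signal $v$ with $PH_q(v)=0$ to the input leaves~\eqref{eq:recursion} unchanged.
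We now show that such a signal can excite everything outside the row space of $P$.
With two or more inputs, we can also prescribe a vector in the right kernel of $H_q(v)$, which is the key to exact results at a fixed length.

\begin{lemma}\label{lem:silent}
There exists $\{v_k\}_{k=0}^{N-1}$ such that the left kernel of $H_q(v)$ equals the row space of $P$.
If $m\geq2$ and $e\in\bbr^J$ has a nonzero last entry, then $v$ can be chosen such that, in addition, $H_q(v)e=0$.
\end{lemma}
\begin{proof}
We need that, for polynomial rows $f$ of degree less than $q$, $[f]H_q(v)=0$ holds exactly if $f$ is a polynomial multiple of $p$.

For a scalar polynomial $c$ of degree $\ell\geq1$, let $\{\zeta^c_k\}_{k\geq0}$ solve $c\star\zeta^c=0$ with first $\ell$ values $0,\dots,0,1$.
If $\bar c\neq0$ has degree less than $\ell$, then $(\bar c\star\zeta^c)_{\ell-1-\deg\bar c}$ is the leading coefficient of $\bar c$.
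Hence,
\begin{align}\label{eq:cyclic}
\deg\bar c<\ell\ \text{ and }\ \bar c\star\zeta^c=0\text{ on }\bbi_{[0,\ell-1]}\quad\Longrightarrow\quad\bar c=0.
\end{align}
For $m=1$, take $v=\zeta^p$ and apply~\eqref{eq:cyclic} to the remainder of $f$ modulo $p$.

Let $m\geq2$.
Since $p$ has no zeros, it is a minimal basis of its span over $\bbr(z)$.
The degrees of dual minimal bases have equal sums~\cite{forney}.
Thus, the right kernel of $p$ over $\bbr(z)$ has a basis of polynomial columns $h_1,\dots,h_{m-1}$ whose degrees $\mu_i$ satisfy $\sum_i\mu_i=\deg p\leq q-1$.
Define
\begin{align*}
h(z)=\sum_{i=1}^{m-1}z^{t_i}h_i(z),\qquad t_i=\sum_{j<i}(q+\mu_j).
\end{align*}
Since $\deg(fh_i)<q+\mu_i$, no two of the polynomials $z^{t_i}fh_i$ share a monomial, and
\begin{align*}
\deg(fh)\leq(m-1)q+(q-1)-1\leq J-2.
\end{align*}
In particular, $fh=0$ holds exactly if all $fh_i$ vanish, i.e., if $f$ is a rational multiple of $p$.
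The factor is then a polynomial because $p$ has no zeros.

Regard $e$ as a polynomial of degree $J-1$ and let $v=h\star\zeta^e$.
Then, $e\star v=0$, which gives $H_q(v)e=0$.
Further, $[f]H_q(v)$ lists the first $J$ values of $(fh)\star\zeta^e$.
By~\eqref{eq:cyclic}, it vanishes exactly if $fh=0$.
\end{proof}

A large multiple of $v$ supplies all missing excitation.
The argument is of the same type as the proof of Finsler's lemma.

\begin{lemma}\label{lem:completion}
Let $v$ be as in Lemma~\ref{lem:silent}, and let $\Pi$ be the orthogonal projector onto the right kernel of $H_q(v)$.
Suppose that $e\in\bbr^{J+s-\nu}$ and $E=H_{s-\nu+1}(e)$ satisfy
\begin{align}\label{eq:completion}
E\Pi E^\top\succ PKP^\top.
\end{align}
Then, there is an input $u$ which is $K$-PE of order $q$ and satisfies $(p\star u)_k=e_k$ for $k\in\bbi_{[0,N-L-\nu]}$.
\end{lemma}
\begin{proof}
The leading coefficient of $p$ is nonzero, so $p\star u^0=e$ can be solved recursively.
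Each $u^t=u^0+tv$ solves the same equation, and $PH_q(u^0)=E$.
Suppose that no $u^t$ is $K$-PE.
Then, there are unit vectors $f_t$ with
\begin{align}\label{eq:violation}
\|f_t^\top H_q(u^t)\|^2<f_t^\top Kf_t.
\end{align}
Along some sequence $t\to\infty$, they converge to a unit vector $f$.
Dividing~\eqref{eq:violation} by $t^2$ shows $f^\top H_q(v)=0$, and hence $f^\top=r^\top P$ with $r\neq0$.
Since $H_q(u^t)\Pi=H_q(u^0)\Pi$, inequality~\eqref{eq:violation} also implies $\|f_t^\top H_q(u^0)\Pi\|^2<f_t^\top Kf_t$.
In the limit, $r^\top E\Pi E^\top r\leq r^\top PKP^\top r$, which contradicts~\eqref{eq:completion}.
\end{proof}

\section{A sharp quantitative Fundamental Lemma}\label{sec:main}
This section contains our main results.
For comparison, we first restate the theorem of Berberich et al.\ in the present notation.

\begin{theorem}[{\cite[Theorem~III.2]{berberich}}]\label{thm:old}
Let $s=n$, and let $a$ be an annihilator of degree $n$ with $\|a\|_2=1$.
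Then, $\frac{1}{n+1}Z_aKZ_a^\top\succ0$ is guaranteed at every length.
\end{theorem}

We begin with the order $q=L+\nu$.
For cyclic $A$, i.e., for $\nu=n$, this is precisely the hypothesis of Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be controllable, $q=L+\nu$, $K\succ0$, and $N\geq(m+1)q-1$.
Define
\begin{align}\label{eq:YN}
Y_N=\frac{1}{\|T_d\|^2}Z_dKZ_d^\top.
\end{align}
\begin{enumerate}
\item[(i)] The matrix $Y_N$ is positive definite and guaranteed at length $N$.
\item[(ii)] If $m\geq2$, then a symmetric matrix $Y$ is guaranteed at length $N$ if and only if $Y\preceq Y_N$.
\item[(iii)] If $m=1$, then any $Y$ which is guaranteed at length $N$ satisfies $Y\preceq\sigma_q(T_d)^{-2}Z_dKZ_d^\top$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By~\eqref{eq:filter},
\begin{align*}
Z_dKZ_d^\top\preceq\calH T_d^\top T_d\calH^\top\preceq\|T_d\|^2G.
\end{align*}
If $\xi^\top Z_d=0$, then $\xi^\top\Phi=0$.
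Both the polynomial part $\xi_\rmu$ and the strictly proper part $\xi_\rmx^\top(zI-A)^{-1}B$ then vanish, and controllability gives $\xi=0$.
Thus, $Y_N\succ0$.

(ii) Sufficiency follows from (i).
Conversely, let $Y$ be guaranteed at length $N$, let $\xi$ be regular, and let $\vartheta>\xi^\top Y_N\xi$.
Since $s=\nu$, we have $P=\xi^\top Z_d$.
Scaling a leading right singular vector of $T_d$ gives $y$ with
\begin{align*}
\|y\|^2<\vartheta,\qquad\|T_dy\|^2>PKP^\top.
\end{align*}
Both inequalities are strict and the last row of $T_d$ is nonzero.
We may therefore assume that the last entry of $e=T_dy$ is nonzero.
Lemma~\ref{lem:silent} provides $v$ with $\Pi e=e$, so that~\eqref{eq:completion} holds with $E=e^\top$.
By Lemmas~\ref{lem:completion} and~\ref{lem:regular}, some $K$-PE input and some initial state generate $\calH^\top\xi=y$.
Hence,
\begin{align*}
\xi^\top Y\xi\leq\xi^\top G\xi=\|y\|^2<\vartheta.
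\end{align*}
This shows $\xi^\top Y\xi\leq\xi^\top Y_N\xi$ for all regular $\xi$ and, by density, for all $\xi$.

(iii) For regular $\xi$, the matrix $H_q(v)$ in Lemma~\ref{lem:silent} has rank $q-1$.
Thus, $T_d-\Pi T_d$ has rank at most $q-1$, which implies $\|\Pi T_d\|\geq\sigma_q(T_d)$.
The latter is positive since $T_d$ has rank $J\geq q$.
For any $\vartheta>PKP^\top/\sigma_q(T_d)^2$, we can choose $y$ with $\|y\|^2<\vartheta$ and $\|\Pi T_dy\|^2>PKP^\top$.
Then, $e=T_dy$ satisfies~\eqref{eq:completion}, and we conclude as in (ii).
\end{proof}

A set of symmetric matrices need not have a greatest lower bound in the semidefinite order.
Theorem~\ref{thm:main} shows that, for $m\geq2$, the set of possible Gram matrices does.
In particular, the infimum of the smallest eigenvalue of $G$ is exactly the smallest eigenvalue of $Y_N$.
The constant compares with the earlier ones through
\begin{align*}
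\|T_d\|^2\leq\|d\|_\infty^2\leq\|d\|_1^2\leq n+1.
\end{align*}
The gap can be of order $n$.
If $n+1$ is a power of two and $d$ is a normalized Rudin--Shapiro polynomial of degree $n$, then $\|d\|_\infty^2\leq2$, whereas the constants of~\cite{berberich,shakouri,wang} all equal $n+1$.

The same construction identifies how much noise a PE hypothesis can tolerate.
Keep $q=L+\nu$ and consider
\begin{align}\label{eq:noisy}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad\sum_k\|w_k\|^2\leq\bar w^2.
\end{align}
Let $\calT_\xi$ be the matrix which maps $w=w_{[0,N-L-1]}$ to the first $J$ values of $(\xi_\rmx^\top\Theta)\star w$, and define $\bar w_*>0$ by
\begin{align*}
\frac{1}{\bar w_*}=\max_{\|\xi\|=1}\frac{\|\calT_\xi\|}{\|K^{1/2}Z_d^\top\xi\|}.
\end{align*}

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, let the data be generated by~\eqref{eq:noisy}.
If $0\leq\bar w<\bar w_*$, then $G\succeq(1-\bar w/\bar w_*)^2Y_N$ for all $K$-PE inputs of order $q$, all initial states, and all admissible $w$.
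If $\bar w>\bar w_*$ and $m\geq2$, then $G$ is singular for some such input, initial state, and $w$.
\end{corollary}
\begin{proof}
Treating $w$ as a further input in the proof of Lemma~\ref{lem:filter} yields
\begin{align}\label{eq:noisyfilter}
T_d\calH^\top\xi=H_q(u)^\top Z_d^\top\xi+\calT_\xi w.
\end{align}
Hence, $\|T_d\|\|\calH^\top\xi\|\geq(1-\bar w/\bar w_*)\|K^{1/2}Z_d^\top\xi\|$, which is the first claim.

If $\bar w>\bar w_*$, then some regular $\xi$ satisfies $\bar w^2\|\calT_\xi\|^2>PKP^\top$.
The last row of $\calT_\xi$ is nonzero because $\xi_\rmx\neq0$.
Thus, there is $w$ with $\|w\|<\bar w$ such that $e=-\calT_\xi w$ has a nonzero last entry and $\|e\|^2>PKP^\top$.
Lemmas~\ref{lem:silent} and~\ref{lem:completion} give a $K$-PE input for which the right-hand side of~\eqref{eq:noisyfilter} vanishes.
By the linear independence in Lemma~\ref{lem:regular}, some $x_0$ makes the first $\nu$ entries of $\calH^\top\xi$ zero.
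Then,~\eqref{eq:noisyfilter} forces $\calH^\top\xi=0$.
\end{proof}

For $s>\nu$, there are linearly independent annihilators, and several of them can be combined.
The next result shows that such combinations account for all bounds which do not depend on the data length.
Define
\begin{align}\label{eq:g}
g(\xi)=\sup\Big\{\sum_i\xi^\top Z_{a_i}KZ_{a_i}^\top\xi\ \Big|\ \mathbf a=(a_i)\text{ a finite family of annihilators},\ \|\mathbf a\|_\infty\leq1\Big\}.
\end{align}

\begin{theorem}\label{thm:allorders}
Let $(A,B)$ be controllable, $m\geq1$, $q\geq L+\nu$, and $K\succ0$.
A symmetric matrix $Y$ is guaranteed at every length if and only if
\begin{align}\label{eq:characterization}
\xi^\top Y\xi\leq g(\xi)\qquad\text{for all }\xi\in\bbr^{n+mL}.
\end{align}
For $q=L+\nu$, this condition reads $Y\preceq\|d\|_\infty^{-2}Z_dKZ_d^\top$.
\end{theorem}
\begin{proof}
If $\|\mathbf a\|_\infty\leq1$, then~\eqref{eq:filter} and~\eqref{eq:gain} give
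\begin{align}\label{eq:family}
\sum_iZ_{a_i}KZ_{a_i}^\top\preceq\calH\Big(\sum_iT_{a_i}^\top T_{a_i}\Big)\calH^\top\preceq G,
\end{align}
which proves sufficiency.
The families in~\eqref{eq:g} satisfy $\sum_i\|a_i\|_2^2\leq1$, so $g$ is finite and convex, and thus continuous.
For necessity, it is therefore enough to fix a regular $\xi$ and $\vartheta>g(\xi)$, and to find an experiment with a $K$-PE input and $\xi^\top G\xi\leq\vartheta$.

Let $S=PKP^\top$.
For a finitely supported $y$ on $\mathbb Z$ and $e=d\star y$, define
\begin{align*}
R(y)=\sum_{k\in\mathbb Z}e_{[k,k+s-\nu]}e_{[k,k+s-\nu]}^\top.
\end{align*}
We first show that $R(y)\succ S$ for some $y$ with $\|y\|^2\leq\vartheta$, using the shift argument behind the lossless S-procedure~\cite{megretski}.
The set $\{R(y)\mid\|y\|^2\leq\vartheta\}$ is convex, because $R$ and $\|\cdot\|^2$ are quadratic, shift-invariant, and additive over sequences with distant supports.
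If this set is disjoint from the open convex set $\{S'\mid S'\succ S\}$, then separation gives $0\neq X\succeq0$ with
\begin{align}\label{eq:separation}
\tr(XR(y))\leq\tr(XS)\qquad\text{whenever }\|y\|^2\leq\vartheta.
\end{align}
Write $X=\sum_ir_ir_i^\top$, consider the annihilators $a_i(z)=r_i(z)d(z)$, and scale $X$ such that $\|\mathbf a\|_\infty=1$.
Then, $\tr(XR(y))=\sum_i\|a_i\star y\|^2$ and $r_i^\top P=\xi^\top Z_{a_i}$.
By~\eqref{eq:gain} and~\eqref{eq:separation}, $\vartheta\leq\tr(XS)\leq g(\xi)$, a contradiction.

Fix $y$ with $\|y\|^2\leq\vartheta$ and $R=R(y)\succ S$, and choose an integer $M\geq1$ with $R-\frac{mq}{M}\|R\|I\succ S$.
For large $N$, there are $M$ translates $y^j$ of $y$ supported in subintervals of $\bbi_{[s,J-1]}$ at mutual distance greater than $s$.
Regard them as vectors in $\bbr^{J+s}$, and let $E_j=H_{s-\nu+1}(d\star y^j)$.
Column $k$ of $E_j$ depends only on $y^j_{[k,k+s]}$.
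Hence, $E_jE_j^\top=R$ and $E_iE_j^\top=0$ for $i\neq j$, so the matrix stacking all $E_j$ has squared norm $\|R\|$.
Take $v$ and $\Pi$ as in Lemmas~\ref{lem:silent} and~\ref{lem:completion}.
Since $I-\Pi$ is an orthogonal projector of rank at most $mq$,
\begin{align*}
\sum_{j=1}^M\|E_j(I-\Pi)\|_F^2\leq mq\|R\|.
\end{align*}
Thus, some $j$ satisfies $E_j\Pi E_j^\top\succeq R-\frac{mq}{M}\|R\|I\succ S$.
Lemmas~\ref{lem:completion} and~\ref{lem:regular} now give a $K$-PE input and an initial state with $\calH^\top\xi=y^j$, and hence $\xi^\top G\xi\leq\vartheta$.

Finally, for $s=\nu$, all annihilators are scalar multiples of $d$, which gives the last statement.
\end{proof}

The proof shows that, for regular $\xi$, the infimum of $\xi^\top G\xi$ over all $K$-PE experiments equals $g(\xi)$.
This number is the maximum of $\tr(XPKP^\top)$ over all $X\succeq0$ with $|d(z)|^2\sum_{i,j}X_{ij}z^{i-j}\leq1$ on the unit circle, which is a semidefinite program by the Fej\'er--Riesz theorem.

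We note two limits of these statements.
For $m=1$ and a fixed length, Theorem~\ref{thm:main} only gives lower and upper estimates, and it is Theorem~\ref{thm:allorders} which is exact for such systems.
Further, the extremal experiments may involve large inputs and large initial states.
This is allowed in Theorem~\ref{thm:old}, but additional constraints on either may permit better bounds.

\section{Which order of excitation yields the controllability Gramian?}\label{sec:threshold}
We now quantify the benefit of a higher order.
For Schur stable $A$, define
\begin{align*}
W=\begin{bmatrix}\sum_{k\geq0}A^kBB^\top(A^\top)^k&0\\0&I_{mL}\end{bmatrix},\qquad\text{so that}\qquad\xi^\top W\xi=\|\xi^\top\Phi\|_2^2.
\end{align*}
This is the stationary covariance of a column of $\calH$ under a white input with unit variance.
Fix $n$, $m$, $L$, an integer $s\geq0$, and $\rho\in(0,1)$.
Let $\gamma$ be the largest number such that
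\begin{align*}
u\text{ is $\alpha I$-PE of order }L+s\quad\Longrightarrow\quad G\succeq\gamma\alpha W
\end{align*}
for all $\alpha>0$, all lengths, all initial states, and all controllable systems of these dimensions with spectral radius at most $\rho$.

\begin{theorem}\label{thm:threshold}
Let $\kappa=\frac{1+\rho}{1-\rho}$. Then, $0\leq\gamma\leq1$, and the following statements hold.
\begin{enumerate}
\item[(i)] If $\varepsilon>0$ and $s\geq(1+\varepsilon)\kappa n$, then
\begin{align*}
\gamma\geq1-5\sqrt n\,\delta,\qquad\text{where}\quad\delta=\exp\Big(-\frac{4\varepsilon^{3/2}n}{3\sqrt{1+\varepsilon}}\Big).
\end{align*}
\item[(ii)] If $0<\varepsilon\leq\frac12$ and $s\leq(1-\varepsilon)\kappa n$, then $\gamma\leq25n^3\exp(-2\varepsilon^2n/9)$.
This remains true if only $x_0=0$ and inputs with $H_{L+s}(u)H_{L+s}(u)^\top=\alpha I$ are admitted.
\end{enumerate}
\end{theorem}
\begin{proof}
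Clearly, $\gamma\geq0$. The bound $\gamma\leq1$ and part (ii) are proven in the appendix.
For (i), we may assume $5\sqrt n\,\delta<1$.
We construct an annihilator whose modulus is almost constant on the unit circle.

Let $\lambda_1,\dots,\lambda_\nu$ be the roots of $d$, let $d^\#(z)=z^\nu d(1/z)$, and define
\begin{align*}
b=\frac{d}{d^\#}=\prod_{i=1}^\nu\frac{z-\lambda_i}{1-\bar\lambda_iz},\qquad
\calK=\Big\{\frac{c}{d^\#}\ \Big|\ c\in\bbr[z],\ \deg c<\nu\Big\}.
\end{align*}
We work in the Hardy space $H^2$ of power series with real square-summable coefficients and use the following standard facts~\cite{garcia}.
The function $b$ has modulus one on the unit circle, and $\calK$ is the orthogonal complement of $bH^2$.
The backward shift $f\mapsto(f-f(0))/z$ maps both $\calK$ and $b$ into $\calK$.
On the unit circle, the diagonal of the reproducing kernel of $\calK$ is $\sum_i(1-|\lambda_i|^2)/|z-\lambda_i|^2\leq\kappa n$, so that
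\begin{align}\label{eq:kernel}
\|f\|_\infty\leq\sqrt{\kappa n}\,\|f\|_2\qquad\text{for all }f\in\calK.
\end{align}

Set $t=\sqrt{\varepsilon/(1+\varepsilon)}$ and $r=\frac{\kappa+t}{\kappa-t}\in(1,1/\rho)$.
On $|z|\leq r$, each factor of $b$ has modulus at most $\frac{r-\rho}{1-\rho r}=\frac{1+t}{1-t}$.
Hence, $|b|\leq\bar b\coloneqq(\frac{1+t}{1-t})^n$ on this disc.
Using $\ln r\geq2t/\kappa$ and $\artanh t\leq t+\frac{t^3}{3(1-t^2)}=t+\frac{\varepsilon t}{3}$, we obtain
\begin{align*}
\ln(\bar b\,r^{-s-1})\leq2n\big(\artanh t-(1+\varepsilon)t\big)\leq-\tfrac43n\varepsilon t=\ln\delta.
\end{align*}

Let $\Delta f=\sum_{k>s}f_kz^k$ denote the tail of a power series.
For $f\in\calK$, the quotient $f/b$ is a power series in $1/z$, so its root mean square on $|z|=r$ is at most $\|f\|_2$.
Thus, $\sum_kf_k^2r^{2k}\leq\bar b^2\|f\|_2^2$.
Moreover, $b$ takes each value at most $n$ times, so the area formula gives
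$\pi\sum_kkb_k^2r^{2k}=\iint_{|z|<r}|b'|^2\leq n\pi\bar b^2$.
Since $s+1\geq\kappa n$, these two estimates imply
\begin{align}\label{eq:tails}
\|\Delta f\|_2\leq\delta\|f\|_2\quad\text{for all }f\in\calK,\qquad\|\Delta b\|_2\leq\delta/\sqrt\kappa.
\end{align}

Let $\Pi_\calK$ be the orthogonal projector onto $\calK$.
By~\eqref{eq:tails}, the map $f\mapsto\Pi_\calK\Delta(b+f)$ is a contraction of $\calK$.
With its fixed point $f$, define
\begin{align*}
a=b+f-\Delta(b+f).
\end{align*}
This is a real polynomial of degree at most $s$ with $\Pi_\calK a=0$.
Thus, $a\in bH^2$, so $d$ divides $a$, and $a$ is an annihilator.

Let $\theta=\|\Delta(b+f)\|_2$.
From $\|f\|_2^2=\langle\Delta(b+f),\Delta f\rangle$ and~\eqref{eq:tails}, we get $\|f\|_2\leq\delta\theta$ and then $\theta\leq\delta/\sqrt\kappa+\delta^2\theta$.
Since $z^{-s-1}\Delta(b+f)\in\calK$, inequality~\eqref{eq:kernel} yields
\begin{align*}
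\eta\coloneqq\|a-b\|_\infty\leq\sqrt{\kappa n}\,(1+\delta)\theta\leq\frac{\sqrt n\,\delta}{1-\delta}\leq\tfrac54\sqrt n\,\delta<\tfrac14.
\end{align*}
Hence, $1-\eta\leq|a|\leq1+\eta$ on the unit circle.
Applying~\eqref{eq:family} to $a/\|a\|_\infty$ and using Parseval's identity, we arrive at
\begin{align*}
\xi^\top G\xi\geq\alpha\frac{\|a\,\xi^\top\Phi\|_2^2}{\|a\|_\infty^2}\geq\alpha\Big(\frac{1-\eta}{1+\eta}\Big)^2\xi^\top W\xi\geq(1-4\eta)\,\alpha\,\xi^\top W\xi,
\end{align*}
which proves (i).
\end{proof}

The bounds on $\gamma$ in Theorem~\ref{thm:threshold} involve only $n$ and $\varepsilon$.
In particular, a suitable order can be selected from $L$, $n$, and $\rho$, without a model.
The number $\kappa n$ is the largest possible group delay of the all-pass filter $b$.
Exponential decay of the coefficients of Blaschke products beyond this index is known, see~\cite{szehr} and~\cite[Appendix]{baratchart}, and our tail estimate uses the same idea of passing to a larger circle.
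The additional steps are the correction of the truncated series to an exact annihilator and the matching converse.

To see the gain over earlier bounds, consider the system with
\begin{align}\label{eq:jordan}
A=\begin{bmatrix}\rho&&&\\1&\rho&&\\&\ddots&\ddots&\\&&1&\rho\end{bmatrix},\qquad
B=\begin{bmatrix}1&0&\dots&0\\0&0&\dots&0\\\vdots&\vdots&&\vdots\\0&0&\dots&0\end{bmatrix},
\end{align}
and let $\xi$ select the last state.
Then, $\xi^\top Z_dZ_d^\top\xi/\|d\|_\infty^2=(1+\rho)^{-2n}$, while~\eqref{eq:kernel} applied to $(1-\rho z)^{-n}$ gives $\xi^\top W\xi\geq(1-\rho)^{-2n}/(\kappa n)$.
For $K=\alpha I$, the bound~\eqref{eq:old} and its variant with $\|d\|_1^2$ thus certify at most the fraction $n\kappa^{1-2n}$ of $\alpha W$.
For $\rho=\frac12$, this fraction is $3n\cdot9^{-n}$.
In contrast, the same PE level at order $L+4n$ certifies a fraction which tends to one as $n\to\infty$.

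\section{Conclusion}
We determined the greatest bound in the quantitative Fundamental Lemma for controllable systems with at least two inputs, at order $L+\nu$ and at each admissible data length.
For any number of inputs and all orders of at least $L+\nu$, we characterized the bounds which hold at every length.
For systems with spectral radius at most $\rho<1$, we located the order at which a PE hypothesis begins to guarantee the controllability Gramian.
Exact bounds for single-input systems at a fixed length, and under constraints on the input amplitude, are not obtained here.

\section*{Appendix: The converse part of Theorem~\ref{thm:threshold}}
We apply a periodic impulse train to the system~\eqref{eq:jordan} and construct a direction whose transfer function is exponentially small at all excited frequencies.
Impulse sequences are a known way to obtain PE inputs~\cite{alsalti}, and the change of variable below is the one underlying Laguerre models~\cite{wahlberg}.

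\emph{Step 1: The experiment.}
For~\eqref{eq:jordan}, the first column of $(zI-A)^{-1}B$ has the entries $(z-\rho)^{-i}$, $i\in\bbi_{[1,n]}$.
By partial fractions, for any real function
\begin{align}\label{eq:class}
F(z)=\frac{c(z)}{(z-\rho)^n},\qquad\deg c<n+L,
\end{align}
there is $\xi$ with $\xi^\top\Phi=\begin{bmatrix}F&0&\dots&0\end{bmatrix}$, and hence $\xi^\top W\xi=\|F\|_2^2$.

Let $Q\geq L+s$ be an integer.
Choose $o_0,\dots,o_{m-1}\in\bbr^m$ with first entries equal to one and $\sum_jo_jo_j^\top=mI$, namely the columns of a scaled orthogonal matrix with constant first row.
Let $x_0=0$, $u_{jQ}=o_{j\bmod m}$, and $u_k=0$ at all other times.
Take $\alpha$ to be a multiple of $m$, and choose $N$ such that $H_{L+s}(u)$ has $\alpha Q$ columns.
Each column contains at most one nonzero sample, so that $H_{L+s}(u)H_{L+s}(u)^\top=\alpha I$.

The first input channel equals $\frac1Q\sum_{z^Q=1}z^k$.
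Therefore, entry $k$ of $\calH^\top\xi$ equals $\frac1Q\sum_{z^Q=1}F(z)z^k$ up to an exponentially decaying term.
Letting $\alpha\to\infty$ in $\xi^\top G\xi/\alpha$ and using the discrete Parseval identity, we obtain
\begin{align}\label{eq:sampling}
\gamma\|F\|_2^2\leq\frac1Q\sum_{z^Q=1}|F(z)|^2.
\end{align}

The choice $F=1$ shows $\gamma\leq1$.
With $\eta=n\exp(-\varepsilon^2n/9)$, the claim in (ii) is $\gamma\leq25n\eta^2$, so we may assume $\eta<1/(5\sqrt n)$.
This implies $\varepsilon n\geq6$, since otherwise $\varepsilon^2n<3$ and $\eta>e^{-1/3}$.
In particular, $n\geq12$.
From now on, let
\begin{align*}
\ell=\lfloor\varepsilon n\rfloor,\qquad n_0=n-\ell,\qquad h=\lfloor\kappa n_0\rfloor,\qquad Q=L+h.
\end{align*}
Then, $\ell\leq n-1$, $h\geq s$, and $Q\geq\kappa n/2$.

\emph{Step 2: Approximating a delay.}
Define
\begin{align*}
\beta(\omega)=\frac{\omega+\rho}{1+\rho\omega},\qquad\psi(\omega)=\Big(\frac{1+\omega}{2}\Big)^\ell,
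\end{align*}
and let $\chi$ be the Taylor polynomial of degree $n-1$ of $\beta^h\psi$ at zero.
We claim that
\begin{align}\label{eq:approx}
\|\beta^h\psi-\chi\|_\infty\leq\eta.
\end{align}
The substitution $\omega=\frac{1+\tau}{1-\tau}$ gives $\beta=\frac{\kappa+\tau}{\kappa-\tau}$ and $\psi=(1-\tau)^{-\ell}$.
Let $t=\varepsilon/8$ and $\Lambda=(\frac{1+t}{1-t})^2$.
The line $\tau=t+\mathrm i(1+t)y$, $y\in\bbr$, corresponds to the circle with diameter $[-1,\frac{1+t}{1-t}]$, which encloses the origin but not the pole $-1/\rho$.
On this line, $|\omega|^2-1=4t/|1-\tau|^2$, $|\omega|+1\leq2/(1-t)$, and $|\mathrm d\omega|=2(1+t)|1-\tau|^{-2}\mathrm dy$.
Summing Cauchy's formula for the Taylor coefficients of index at least $n$ thus yields
\begin{align}\label{eq:cauchy}
\|\beta^h\psi-\chi\|_\infty\leq\frac1{2\pi}\oint\frac{|\beta^h\psi|\,|\omega|^{-n}}{|\omega|-1}|\mathrm d\omega|
\leq\frac{1+t}{2\pi t(1-t)}\int_{\bbr}|\beta^h\psi|\,|\omega|^{-n}\,\mathrm dy.
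\end{align}

Since $\kappa\artanh(t/\kappa)\leq\artanh t$, we have $|\beta|^h\leq(\frac{\kappa+t}{\kappa-t})^{\kappa n_0}\leq(\frac{1+t}{1-t})^{n_0}$ on the line.
Further, $|1+\tau|^2=(1+t)^2(1+y^2)$ and, by Bernoulli's inequality,
$|1-\tau|^2=(1-t)^2(1+\Lambda y^2)\leq(1-t)^2(1+y^2)^\Lambda$.
Consequently,
\begin{align*}
|\beta^h\psi|\,|\omega|^{-n}=|\beta|^h\frac{|1-\tau|^{n_0}}{|1+\tau|^n}\leq(1+t)^{-\ell}(1+y^2)^{(\Lambda n_0-n)/2}.
\end{align*}
From $\varepsilon n\geq6$ and $1/\Lambda\geq1-\varepsilon/2$, we get
\begin{align*}
n_0\leq n-\varepsilon n+1\leq(1-\varepsilon/2)(n-2)\leq(n-2)/\Lambda.
\end{align*}
The last integral in~\eqref{eq:cauchy} is therefore at most $\pi(1+t)^{-\ell}$.
Using $\ell\geq\varepsilon n-1$, $t\leq\frac1{16}$, and $\ln(1+t)\geq\varepsilon/9$, we conclude that
\begin{align*}
\|\beta^h\psi-\chi\|_\infty\leq\frac{(1+t)^2}{2t(1-t)}(1+t)^{-\varepsilon n}\leq\frac5\varepsilon e^{-\varepsilon^2n/9}\leq\eta,
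\end{align*}
which is~\eqref{eq:approx}.

\emph{Step 3: The poorly excited direction.}
Let $\omega(z)=\frac{1-\rho z}{z-\rho}$.
This map is a bijection of the unit circle with $\beta(\omega(z))=1/z$ and $|\omega'(z)|=(1-\rho^2)/|z-\rho|^2$.
The function
\begin{align*}
F(z)=\frac{\sqrt{1-\rho^2}}{z-\rho}\Big(z^L\psi(\omega(z))-\chi(\omega(z))\Big)
\end{align*}
has the form~\eqref{eq:class}, because $\psi$ and $\chi$ have degree at most $n-1$.
If $z^Q=1$, then $z^L=\beta(\omega(z))^h$.
By~\eqref{eq:approx} and $\rho^Q\leq e^{-2Q/\kappa}\leq e^{-n}$,
\begin{align}\label{eq:small}
\frac1Q\sum_{z^Q=1}|F(z)|^2\leq\frac{\eta^2}{Q}\sum_{z^Q=1}\frac{1-\rho^2}{|z-\rho|^2}=\eta^2\,\frac{1+\rho^Q}{1-\rho^Q}\leq1.01\,\eta^2.
\end{align}

On the other hand, changing the variable of integration from $z$ to $\omega$ and using $|\beta|=1$ on the unit circle gives
\begin{align*}
\|F\|_2=\|\beta^{-L}\psi-\chi\|_2\geq\|(1-\beta^Q)\psi\|_2-\eta.
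\end{align*}
By the Cauchy--Schwarz inequality, any $f\in H^2$ satisfies $\|f\|_2\geq\sqrt{1-\omega_0^2}\,|f(\omega_0)|$ for $\omega_0\in(0,1)$.
We take $\omega_0=\frac{n-1}{n+1}$, i.e., $\tau=-1/n$, where $0<\beta^Q\leq e^{-2Q/(\kappa n)}\leq e^{-1}$.
Since $\ell+1\leq n$,
\begin{align*}
\|(1-\beta^Q)\psi\|_2\geq\frac2{\sqrt n}\Big(1+\frac1n\Big)^{-\ell-1}(1-e^{-1})\geq\frac{2(1-e^{-1})}{e\sqrt n}\geq\frac{0.46}{\sqrt n}.
\end{align*}
With $\eta<1/(5\sqrt n)$, this shows $\|F\|_2\geq1/(4\sqrt n)$.
Inserting this estimate and~\eqref{eq:small} into~\eqref{eq:sampling} gives $\gamma\leq25n\eta^2$, which completes the proof of Theorem~\ref{thm:threshold}.\qed

\end{document}
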